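\documentclass[a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lev}{lev}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{An Asymptotically Tight Additive Error for\\ Deterministic Truthful Location of Many Facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study truthful mechanisms that place $k$ facilities on $[0,1]$ for an unrestricted number of agents. A mechanism is judged by its additive error, the largest amount by which its maximum cost can exceed the optimum.

Golomb and Tzamos determined the best error for one facility. For $k$ facilities they placed the best deterministic error between $\frac1{6k}$ and $\frac1{2k-1}$. We show that it is $(\frac7{16}-o(1))\frac1k$ as $k\to\infty$. The lower bound holds for every deterministic truthful mechanism, including those that use the identities of the agents or the multiplicities of the reports.

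We also show that the best randomized error lies between $\frac1{16k}$ and $\frac1{4k}$.
\end{abstract}

\section{Introduction}
A planner has to place $k$ facilities on an interval, using locations reported by agents. Each agent travels to her nearest facility, and the planner wants the longest trip to be short. No money changes hands, so the placement rule alone must make honest reporting a dominant strategy. Such a rule is called \emph{truthful}.

Golomb and Tzamos \cite{GT} proposed to measure a truthful mechanism by its \emph{additive error}, the worst-case excess of its cost over the optimum. Their main result is that for one facility on $[0,1]$ the best error is $1/4$ for deterministic mechanisms and $1/6$ for randomized ones.

For several facilities, think of a town placing $k$ bus stops along a road. Spacing them evenly, without consulting anyone, gives error $\frac1{2k}$. How much can the town gain by asking its residents? We show that a deterministic rule can save one eighth of this error, and asymptotically no more.

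\subsection{Our Contributions}
All results concern the maximum cost, in the worst case over all numbers of agents. They are summarized in Figure~\ref{fig}.

\begin{itemize}
\item \emph{Deterministic mechanisms.} Our main result is that every deterministic truthful mechanism has error at least $(\frac7{16}-o(1))\frac1k$ as $k\to\infty$. We assume nothing beyond truthfulness. The bound is matched by a mechanism with error at most $\frac7{16k}$ for every $k$. We also prove a lower bound of $\frac1{4k}$ for every $k$, which is tight at $k=1$. Both lower bounds use very many agents, whereas the bound $\frac1{6k}$ of \cite{GT} uses $k+1$.
\item \emph{Randomized mechanisms.} Short arguments give a lower bound of $\frac1{16k}$ and an upper bound of $\frac1{4k}$. Randomization therefore reduces the error by a factor of at least $\frac74-o(1)$.
\end{itemize}

\begin{figure}[ht]
\centering\renewcommand{\arraystretch}{1.4}
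\begin{tabular}{|c|c|c|}\hline
 & Deterministic & Randomized\\\hline
Lower bound & $(\frac7{16}-o(1))\frac1k$, Thm.~\ref{thm:main} & $\frac1{16k}$, Thm.~\ref{thm:rlow}\\\hline
Upper bound & $\frac7{16k}$, Thm.~\ref{thm:up} & $\frac1{4k}$, Thm.~\ref{thm:rup}\\\hline
Bounds of \cite{GT} & between $\frac1{6k}$ and $\frac1{2k-1}$ & at most $\frac1{2k-1}$\\\hline
\end{tabular}
\caption{Additive error for the (expected) maximum cost with $k$ facilities.}\label{fig}
\end{figure}

\subsection{Related Work}
The study of truthful location rules on a line goes back to Moulin \cite{Mou}, and the study of their approximation ratios to Procaccia and Tennenholtz \cite{PT}. Fotakis and Tzamos showed that anonymous deterministic mechanisms have unbounded ratio when $k\ge3$ \cite{FT14}, and that a randomized mechanism achieves ratio $2$ for the maximum cost for all $k$ \cite{FT13}. Recent work on several facilities treats the ratio for the social cost \cite{AMS,Jia}. For the additive error, we know of no published improvement on \cite{GT}.

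Our menus and holes adapt the image sets and holes of \cite{LSWZ,FT14}. Inequality~\eqref{eq:key} is an ordered form of false-name-proofness \cite{TIY}. We derive it from ordinary truthfulness using the Graham--Rothschild theorem \cite{GR}. The randomized lower bound extends the two-profile argument of \cite{PT,GT}. The randomized upper bound borrows from \cite{GT} the idea of mixing a known mechanism with a fixed placement.

\section{Model}
A \emph{profile} is a nonempty finite word whose letters are the agents' locations in $[0,1]$. Juxtaposition denotes concatenation, and $U\preceq U'$ means that $U$ is a subsequence of $U'$. A \emph{deterministic mechanism} $F$ assigns $k$ facility locations in $[0,1]$, not necessarily distinct, to every profile. The \emph{cost} of an agent at $x$ in profile $A$ is $\dist(x,F(A))$. A \emph{randomized mechanism} returns a distribution over placements. A mechanism is \emph{truthful} if no agent can lower her (expected) cost by changing her report.

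Let $\OPT(A)$ be the least possible maximum cost. The \emph{error} of $F$ is
\[\sup_A\Big(\mathbb E\max_{x\in A}\dist(x,F(A))-\OPT(A)\Big).\]
The expectation is outside the maximum, as in the proof of the bound $1/6$ in \cite{GT}; see \cite{BT} for the other order. We often stretch the interval to $[0,L]$, which multiplies errors by $L$. Even spacing shows that $\OPT\le L/(2k)$.

\begin{observation}[\cite{LSWZ}]\label{obs:group}
In a truthful mechanism, if some agents located at $x$ change their reports, the (expected) distance from $x$ to the facilities does not decrease.
\end{observation}
\begin{proof}
Change the reports one at a time.
\end{proof}

\begin{observation}\label{obs:normal}
If a deterministic truthful mechanism has error at most $\epsilon$, then so does a deterministic truthful mechanism $F$ that satisfies
\begin{equation}\label{eq:key}
\dist(x,F(AxU))\le\dist(x,F(AU'))\qquad\text{whenever $U\preceq U'$ and $U'$ is nonempty.}
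\end{equation}
\end{observation}
\begin{proof}
We first construct an $F$ whose output is unchanged when a letter that repeats an earlier letter is deleted.

The Graham--Rothschild theorem \cite{GR} says the following. Given $j\le n$ and a number of colors, if $N$ is large and the partitions of $\{1,\dots,N\}$ into $j$ blocks are colored, then some partition into $n$ blocks has all its $j$-block coarsenings of one color. By iteration, this can be achieved for all $j\le n$ at once.

Fix $n$ and a finite set $Z$ of locations. Order the blocks of each partition by their least elements. Color a $j$-block partition by the table that gives, for each $z\in Z^j$, the output of the original mechanism when block $i$ reports $z_i$, rounded down to multiples of $1/n$. The theorem yields one table for each $j\le n$. Together these define a map $F_{Z,n}$ on words over $Z$ of length at most $n$.

Deleting a repeated letter amounts to merging a block into an earlier block with the same report, so it does not change $F_{Z,n}$. By Observation~\ref{obs:group}, $F_{Z,n}$ is truthful up to $2/n$, and its error is at most $\epsilon+1/n$. By Tychonoff's theorem these maps have a pointwise cluster point $F$ as $Z$ and $n$ grow. It is truthful, has error at most $\epsilon$, and ignores repeated letters.

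Now let $b$ be the first letter of $U'$, so that $F(AU')=F(AbU')$. In $AbU'$, replace by $x$ the displayed $b$ and all letters of $U'$ outside one copy of $U$. The resulting profile has output $F(AxU)$, and Observation~\ref{obs:group} gives \eqref{eq:key}.
\end{proof}

\section{Deterministic Mechanisms}
\subsection{Lower Bounds}
Throughout this subsection $F$ is as in Observation~\ref{obs:normal}. The next definition describes the locations that an agent can secure whatever the later agents report.

\begin{definition}[Menu]
Fix words $P,R$ and an interval $\Omega\subseteq[0,L]$. The \emph{menu} after a word $Q$ over $\Omega$ is the closed set
\[H(Q)=\bigcap_U\ \overline{\bigcup_{U'\succeq U}F(PQU'R)},\]
where $U,U'$ range over nonempty words over $\Omega$. When $P,R$ are empty and $\Omega=[0,L]$, we write $G(Q)$.
\end{definition}

\begin{lemma}\label{lem:menu}
Let $x\in\Omega$, and let $Q,U$ be words over $\Omega$.
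\begin{enumerate}
\item[(i)] $H(QU)\subseteq H(Q)$.
\item[(ii)] In the profile $PQxUR$, the agent $x$ has cost at most $\dist(x,H(Q))$.
\item[(iii)] If $\dist(x,F(PQU'R))\le\rho$ for all $U'$ over $\Omega$ containing $x$, then $\dist(x,H(Q))\le\rho$.
\item[(iv)] If $c$ is the unique point of $H(Q)$ nearest to $x$, then $c\in H(QxU)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the definition, and (ii) from \eqref{eq:key}. For (iii), finitely many words and the letter $x$ are all subsequences of one word. So the closed sets defining $H(Q)$, intersected with $[x-\rho,x+\rho]$, have the finite intersection property. Finally, (ii) and (iii) give $\dist(x,H(QxU))\le|x-c|$, which with (i) proves (iv).
\end{proof}

To \emph{pin} a point $g\in G(A)$ is to append an agent at $g$ to $A$. In every extension of $Ag$ there is a facility at $g$, and $g$ stays in the menu. Hence at most $k$ distinct points can be pinned. A \emph{hole} is an open interval that misses $G(A)$ and has both ends in $G(A)$.

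\begin{theorem}
For every $k$, every deterministic truthful mechanism has error at least $\frac1{4k}$.
\end{theorem}
\begin{proof}
Take $L=2k$. The initial menu is nonempty by Lemma~\ref{lem:menu}(iii), so we can pin a point $g$. Append $k$ distinct points of $g+1+2\mathbb Z$, one of them at distance $1$ from $g$. Then $\OPT\le1/2$. If all costs were below $1$, these $k$ agents would use distinct facilities, none of them at $g$. This is impossible, so the error is at least $1/2$.
\end{proof}

The main lower bound rests on the fact that one facility cannot always serve two nearby agents who both have good alternatives.

\begin{lemma}\label{lem:one}
Let $0<s<2d$. There is a finite set $Z=Z(d,s)\subset[-d,d]$ such that no real function $f$ on $\{(x,z)\in Z^2:|x-z|\le d\}$ is truthful, as a one-facility rule on this domain, and satisfies
\[|t-f(x,z)|\le s-|t|\qquad\text{for }t\in\{x,z\}.\]
\end{lemma}
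\begin{proof}
The values lie in $[-s,s]$ and the constraints are closed. By compactness it suffices to rule out such an $f$ for $Z=[-d,d]$.

Truthfulness makes $f$ nondecreasing in each argument. Thus $f(t,t)$ is nondecreasing, negative for $t<-s/2$, and positive for $t>s/2$. Choose $x'<x<z<z'$ with $z'-x'<d-s/2$ and $f(x,x)\le0<f(z,z)$. Put $w=f(x',z')$. Either $w\le0<f(z,z)$ or $f(x,x)\le0<w$. After reflecting the line and exchanging the agents if necessary, $\beta=f(z,z)$ satisfies $w\le0\le\beta$ and $w<\beta$. Two agents at $z$ can report $(x',z')$, so $z\ge(w+\beta)/2$. In particular $w\le2\min(z,0)$.

Let $r=\min(x',0)+d$. We claim that $f(x',r)=w$. Otherwise let $b$ be the infimum of the values above $w$ that $f(x',\cdot)$ takes on $[z',r]$. Truthfulness at $z'$ gives $b\ge2z'-w>\beta$. There is $t\in[z',r]$ with $t<(\beta+b)/2$ and $f(x',t)\ge b$. Indeed, if $r<(\beta+b)/2$, take $t=r$. If not, take $t$ strictly between $(w+b)/2$ and $(\beta+b)/2$; an agent there prefers values near $b$ to $w$. By monotonicity $f(z,t)\ge b$, so in the profile $(z,t)$ the second agent gains by reporting $z$. This proves the claim.

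The cost bound at $r$ now gives $w\ge2r-s=2\min(x',0)+2d-s$. Hence $2d-s\le2(z-x')$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\alpha>0$ and all sufficiently large $k$, every deterministic truthful mechanism for $k$ facilities has error at least $(\frac7{16}-\alpha)\frac1k$.
\end{theorem}
\begin{proof}
We look for a profile with slightly fewer than $k$ small clusters, many of which use two facilities. Step 1 shows how a long hole leads to such a cluster, and Step 2 searches for long holes. The difficulty is that the mechanism may rearrange its menus after every report. Steps 3 and 4 handle this by guessing the clusters at random, in places where the menus have stopped changing. Step 5 obtains the contradiction.

Suppose the statement fails for arbitrarily large $k$. Fix $\delta>0$ such that $1/\delta$ is a multiple of $3000$ and $(2+20\delta)(\frac7{16}-\alpha)\le\frac78-10\delta$. Implied constants depend only on $\delta$. Take $L=(2+20\delta)k$, so that the error is at most $\frac78-10\delta$. Since $\OPT\le1+10\delta$, no cost exceeds $15/8$. By Lemma~\ref{lem:menu}(iii),
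\begin{equation}\label{eq:net}
\text{every closed subinterval of $[0,L]$ of length $3.75$ meets every menu $G(A)$.}
\end{equation}
A \emph{level} is a multiple of $\delta$ in $[2,3]$, and $\lev(t)$ is the largest level not exceeding $t$. For a level $B$, a \emph{$B$-cluster} is a set of agents of diameter at most $d_B=B-\frac74+6\delta$. The error bound gives:
\begin{equation}\label{eq:cost}
\text{in a profile made of at most $k$ $B$-clusters, every cost is at most $B/2-7\delta$.}
\end{equation}

\paragraph{Step 1: splitting a cluster.}
Two agents are \emph{split} if they have no common nearest facility. Let $X$ be the union of $\delta\mathbb Z$ and the sets $\delta\mathbb Z+Z(d,2d-\delta)$ for $d\in\delta\mathbb Z\cap(0,1]$. It has $O(1)$ points per unit length. A \emph{group} is a word of one to three letters from $X$ that forms a $B$-cluster.

\begin{claim}\label{cl:split}
Let $PR$ consist of at most $k-40$ $B$-clusters, let $\Omega$ have length $10$, and let $H$ be the corresponding menu. Let $Q,T$ be words over $\Omega$.
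\begin{enumerate}
\item[(a)] If $[g,g']\subseteq\Omega$ has length at least $B$, then $H(Q)$ meets $[g+7\delta,g'-7\delta]$.
\item[(b)] Let $y\in\Omega$ be an agent of $PQ$ whose cost is at most $\delta$ in every extension of $PQ$. Let $c\in H(Q)\cap\Omega$ satisfy $4\delta\le|c-y|\le2B-\frac72+\delta$. Then some $x\in X$ between $y$ and $c$, with $|x-y|\le d_B-\delta$, is split from $y$ in $PQxTR$.
\item[(c)] Let $g,g'\in\Omega$ be the ends, in either order, of a hole of $G(P)$. Suppose the hole contains $c\in H(\emptyset)$ with $|c-g'|\ge\frac14$ and $5\delta\le|c-g|\le4B-7+4\delta$. Then some group $Q'$ has two agents that are split in $PQ'TR$. Its letters lie between $g$ and $c$, within $\max(\frac14,\frac34|c-g|+8\delta)$ of $g$.
\end{enumerate}
\end{claim}
\begin{proof}
(a) Any agents in $\Omega$ form at most $40$ clusters. Apply \eqref{eq:cost} and Lemma~\ref{lem:menu}(iii) to the midpoint of $[g,g']$.

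(b) Put $a=|c-y|$. Take $x\in\delta\mathbb Z$ between $y$ and $c$ with $a/2+\delta\le|x-y|<a/2+2\delta$. Her cost is at most $|x-c|\le a/2-\delta$, so the costs of $x$ and $y$ sum to less than $|x-y|$.

(c) Say $g<c$. Replace $c$ by the least point of $H(\emptyset)\cap[g+5\delta,c]$, and put $a=c-g$.

If $a\le\frac14$, take multiples of $\delta$ with $y\in[c-\delta,c)$ and $x\in[g,g+\delta)$, and let $Q'=yx$. The unique point of $G(P)$ nearest to $y$ is $g$, so $g\in G(Py)$. Both agents have cost at most $\delta$, and $y-x>3\delta$.

If $a>\frac14$, take multiples $y,d$ of $\delta$ with
\[a/2+3\delta\le y-g<a/2+4\delta,\qquad a/4+3\delta\le d<a/4+4\delta.\]
Then $d\le\min(d_B,1)$ and $[y-d,y+d]\subseteq[g,g+\frac34a+8\delta]\subseteq[g,c]$. The unique nearest point to $y$ is $g$ in $G(P)$, and it is $c$ in $H(\emptyset)$. Let $x,z\in y+Z(d,2d-\delta)$ with $|x-z|\le d$, so that $yxz$ is a group. By Lemma~\ref{lem:menu}(ii) and (iv), each $t\in\{x,z\}$ has cost at most
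\[\min(t-g,c-t)\le2d-\delta-|t-y|\]
in $PyxzTR$. If no such pair were split, choosing a common nearest facility for each pair would contradict Lemma~\ref{lem:one}.
\end{proof}

\paragraph{Step 2: the sweep.}
Put $\ell=23/\delta$ and $\theta=\delta/(6\ell)$. Cut $\lfloor(2+10\delta)k/\ell\rfloor$ consecutive \emph{windows} of length $\ell$ from the left of $[0,L]$. We build a profile by appending agents inside the windows. We write $G$ for its current menu, which can only shrink. By \eqref{eq:net}, another $2\delta k$ points could always be pinned outside the windows. So we never have more than $(1-2\delta)k$ pins.

First pin a point within $3.75$ of the left end of each window. A window is then \emph{active} until it is finished, reserved or abandoned. It is \emph{finished} once its rightmost pin is within $20$ of its right end. Abandonment occurs in Step 4.

Some moves below find a hole. We give it a \emph{type}, the number of its ends that are not pins, and a \emph{class}, which is a level. For each type and class, the first $\lceil\sqrt k\rceil$ windows to find such a hole are \emph{reserved}: they stop at the moment of finding it. On later occasions the move continues and \emph{marks} a gap between consecutive pins. The marked gap inherits the class, and its length is at least that class.

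In an active window, measure positions from the rightmost pin and use the first case that applies. (The sets $X$ and $\delta\mathbb Z$ always refer to the original coordinates.)
\begin{enumerate}
\item \emph{$G$ meets $(0,1.88]$.} Pin a point there.
\item \emph{$G$ meets $(\frac73,3.88]$.} Pin a point $g$ there, and then a point of $(0,g)$ if possible. If this is impossible, $(0,g)$ is a hole of type $0$ and class $\lev(g)$. Mark it.
\end{enumerate}
In the other cases $J_1=G\cap(0,3.88]$ lies in $(1.88,\frac73]$, and by \eqref{eq:net} it never becomes empty. Let $u=\min J_1$ and $u'=\max J_1$, and let $v>3.88$ be the next point of $G$ after $u'$.
\begin{enumerate}\setcounter{enumi}{2}
\item \emph{$u>2.12$.} The hole $(0,u)$ has type $1$ and class $\lev(u')$. Pin $u'$ and mark $(0,u')$.
\item \emph{$v-u'\le2$.} The window is \emph{waiting}, and makes no move for now.
\item \emph{$v-u>2.12$.} Pin $u$.
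\item \emph{$G$ meets $(\frac{14}3,u+3.88]$.} Pin a point $g$ there, then a point of $(0,g)$, and then another point of $(0,g)$ if possible. If the last pin is impossible, one of the two new gaps is a hole of length $\lambda>\frac73$. It has type $0$ and class $\lev(\lambda)$. Mark it.
\item \emph{Otherwise.} Here $u'<u+0.12$. So $J_2=G\cap(u',u+3.88]$ never becomes empty, and it lies in $[v,\frac{14}3]$. Let $v'=\max J_2$. The hole $(u',v)$ has type $2$ and class $\lev(1+\frac{v'-u}2)$. If $v-u\ge v'-u'$, pin $u$ and then a surviving point of $J_2$. If not, pin $v'$ and then a surviving point of $J_1$. Mark the gap between the two new pins. Since $v-u'>2$, its length is at least $\max(v-u,v'-u')\ge1+\frac{v'-u}2$.
\end{enumerate}

The \emph{weight} of a window is its number of pins plus its number of marked gaps. Its \emph{credit} is twice its weight, plus $3$, minus the distance from its left end to its rightmost pin. Active and finished windows satisfy the invariant
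\begin{equation}\label{eq:inv}
\text{the credit is at least $0$, and it is at least $0.12$ if $G$ meets $(2,2.12]$.}
\end{equation}
This holds after the first pin, and it survives any shrinking of $G$. Moves 1, 2, 3 and 7 raise the credit by at least $0.12$. In cases 4--6 the credit is at least $u-2$. So move 6, which adds weight $3$, leaves credit at least $0.12$. Pinning $u$ leaves nonnegative credit, and thus preserves \eqref{eq:inv} whenever the menu misses $(u+2,u+2.12]$. This covers move 5.

\paragraph{Step 3: tests.}
The hole of a reserved window may grow. It remains the hole between the pin and $J_1$ for type $1$, and between $J_1$ and $J_2$ for type $2$. If its current length is $\lambda$, the window's \emph{current level} is $\lev(\lambda)$ for types $0$ and $1$, and $\lev(1+\lambda/2)$ for type $2$. This level never decreases and never exceeds the class. We call a reserved window \emph{exposed} at its current level.

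In a waiting window, let $\hat u$ be the largest point of $\delta\mathbb Z$ not exceeding $u$. An agent appended at $\hat u$ has cost at most $\delta$ in every extension, and she keeps $u$ in the menu. If the current profile is $P$, we call the window \emph{exposed} at level $2$ when $G(P\hat u)$ meets $(u+2,u+2.12]$.

Each of these windows has a list of \emph{tests} at level $B$, all of one \emph{size}. Below, $\pi$ is an agent at position $9$.
\begin{itemize}
\item Type $0$ (size $0$): single letters of $X$ in the hole, within $d_B-\delta$ of an end.
\item Type $1$ (size $1$): groups in $[B/2,\frac73]$, and words $x\pi$ with $x\in X\cap[0,d_B-\delta]$.
\item Type $2$ (size $1$): groups in $[1.87,4.7]$.
\item Waiting, with $B=2$ (size $2$): words $Q\pi$ with $Q$ a group in $[1.87,4.7]$, and words $\hat uQ$ with $Q$ a group in $[3.87,4.7]$.
\end{itemize}
The word $\hat u$ alone is given size $1$. Each list has fewer than $q$ words, for a constant $q$.

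The window's \emph{region} is its hole for type $0$, and $(0,11)$ otherwise. Regions are disjoint from one another, from the pins and from the marked gaps. We count one cluster for each pin, and include in it the agent $\hat u$ who may precede that pin. A word of size $n$ then adds $n$ clusters. If all costs are below $B/2$, it also forces $n$ facilities in the region. For the words of a waiting window, costs below $3/2$ suffice, so their facilities are forced at every level. A test of size $n$ \emph{wins} if the region contains at least $n+1$ distinct facilities.

\begin{claim}\label{cl:win}
Suppose a window is exposed at level $B$ in the profile $P$, and $PR$ consists of at most $k-40$ $B$-clusters. Then one of its tests $Q$ wins in $PQR$.
\end{claim}
\begin{proof}
Use Claim~\ref{cl:split} with $\Omega=[0,10]$, where for type $0$ the origin is the left end of the hole. In a reserved window, part (a) gives $c\in H(\emptyset)$ in the hole, at least $7\delta$ from both ends.

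\emph{Type $0$.} Here $B\ge\frac73$, and either $\lambda<B+\delta$, or $B=3$ and $\lambda\le3.75$. In both cases $\lambda/2\le2B-\frac72+\delta$. Apply (b) to the pin nearer to $c$.

\emph{Type $1$.} Here $B\ge2.12$ and $B\le\lambda<B+\delta$. If $c\le2B-\frac72$, apply (b) to the pin at $0$, with $T=\pi$. Otherwise $\lambda-c<\frac72-B+\delta\le4B-7$, and (c) applies with $g=\lambda$. The resulting group is a test, because its letters are at least $\min(\lambda-\frac14,\frac74B-\frac{21}8-8\delta)\ge B/2$.

\emph{Type $2$.} Here $4B-7+4\delta>2\lambda-3>\lambda/2$. Apply (c) to the end nearer to $c$.

\emph{Waiting.} Take $w\in G(P\hat u)\cap(u+2,u+2.12]$ and $y\in\delta\mathbb Z\cap[w,w+\delta)$. The agent $y$ has cost at most $\delta$ in every extension of $P\hat uy$. By (a), some $c\in[u+7\delta,w-7\delta]$ lies in $H(\hat uy)\subseteq H(\hat u)\subseteq H(\emptyset)$. There are three possibilities.
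\begin{itemize}
\item If $c\le u'+5\delta$, then $c-\hat u\le\frac73-1.88+6\delta<\frac12$. Part (b) gives a winning test $\hat ux\pi$.
\item If $c\ge v-5\delta$, then $y-c\le4.24-3.88+6\delta<\frac12$. Part (b) gives a winning test $\hat uyx$.
\item Otherwise $c$ lies in the hole $(u',v)$ of $G(P)$, whose length is between $1.5$ and $2$. Apply (c) to the nearer end, with $T=\pi$.\qedhere
\end{itemize}
\end{proof}

The winning test depends on the later reports, so we choose tests at random.

\begin{claim}\label{cl:count}
Append to the current profile $A$ words $Q_1,\dots,Q_m$ in distinct windows. Each is either fixed, or an independent uniformly random test from a fixed list at level $B$. Suppose there is a fixed word $R_0$ such that $AQ_1\cdots Q_mR_0$ always consists of $k-40$ $B$-clusters and has at least $k-40-\Delta+W$ distinct facilities, where $W$ is the number of winning tests. Then the expected number of tested windows that are exposed at level $B$ when their turn comes is at most $q(40+\Delta)$.
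\end{claim}
\begin{proof}
We always have $W\le40+\Delta$. Condition on all words except a test $Q_i$. If its window is exposed in $AQ_1\cdots Q_{i-1}$, then by Claim~\ref{cl:win} the test wins with probability at least $1/q$.
\end{proof}

\begin{claim}\label{cl:select}
Suppose each of $N\ge m$ windows has a list of at most $q$ words, and has a property that depends on the current profile. Call a sequence of distinct windows \emph{stable} if each still has its property after any choice of listed words has been appended for its predecessors. Then either some stable sequence has length $m$, or some choice of words for a shorter stable sequence destroys the property in at least $(N-m)/q^m$ other windows.
\end{claim}
\begin{proof}
Extend a stable sequence greedily. If this stops before length $m$, each other window loses its property under one of at most $q^m$ choices.
\end{proof}

\paragraph{Step 4: advancing the waiting windows.}
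Make the moves of Step 2 whenever possible. Stop when fewer than $\theta k$ windows are active. If before then all active windows are waiting, apply Claim~\ref{cl:select} with $m=\lceil40q/\theta^2\rceil$. A window's list consists of its tests and the word $\hat u$. Its property is that it is still waiting, with the same $\hat u$.

In the second alternative of the claim, append the chosen words and \emph{abandon} their windows. The quantities $u$ and $v-u'$ only grow while the rightmost pin is fixed. So a window loses its property at most $1/\delta$ times per pin, and there are at most $k/\delta$ losses in total. Each use of this alternative causes $\Omega(k)$ losses. It therefore occurs $O(1)$ times.

In the first alternative we play a \emph{round} on the stable sequence. Independently for each window, append a random test with probability $\theta$, and append $\hat u$ otherwise. Assume inductively that at most $4\theta k+O(1)$ windows have been abandoned.

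Condition on the set of tested windows. We check the hypothesis of Claim~\ref{cl:count} with $B=2$ and $\Delta=0$. The pins, the abandoned words and the words of this round make at most $(1-2\delta)k+8\theta k+O(1)\le k-40$ clusters. There are at least $(1+10\delta)k-1$ odd integers in $[0,L]$. Discard those at distance less than $1$ from a pin, or from the region of a window that is abandoned or in this round. A pin removes at most one, and a region at most seven. Enough remain to form a word $R_0$ that brings the number of clusters to $k-40$. By \eqref{eq:cost} all costs are below $1$. So the agents of $R_0$ use distinct facilities, away from the pins and these regions. Every cluster thus accounts for its own facility, and every win adds one.

Whether a window is exposed at its turn is independent of whether it is tested. By Claim~\ref{cl:count}, the expected number of exposed windows is at most $40q/\theta\le\theta m$. Hence in some outcome at most $2\theta m$ windows are tested or exposed. Append the words of this outcome, without $R_0$, and abandon those windows. In each remaining window of the round, pin the point $u$ secured by $\hat u$. The window was not exposed, so \eqref{eq:inv} is preserved.

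A round creates at least $m/2$ pins. So there are at most $2k/m$ rounds, and they abandon at most $4\theta k$ windows in total. This justifies the inductive assumption and shows that the construction stops.

\paragraph{Step 5: the contradiction.}
At the end, at most $5\theta k+O(\sqrt k)\le\delta k/\ell$ windows are unfinished. By \eqref{eq:inv}, a finished window has weight at least $(\ell-23)/2=(1-\delta)\ell/2$. The number of pins plus the number of marked gaps is therefore at least
\[\Big(\frac{(2+9\delta)k}\ell-1\Big)\frac{(1-\delta)\ell}2>k.\]
In particular, some gap is marked. Let $B^*$ be the least class of a marked gap. Every marked gap has length at least $B^*$, and at least $\sqrt k$ windows were reserved with class $B^*$.

We now repeat the following step. Suppose that $\Omega(\sqrt k)$ of these reserved windows are unused and have the same current level $B$, and that $\Delta=O(1)$ tests have been appended during Step 5. Initially this holds with $\Delta=0$. Apply Claim~\ref{cl:select} to their tests, with $m=q(40+\Delta)+1$ and the property of having current level $B$.

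A stable sequence of length $m$ cannot exist. If it did, we would test all its windows, and let $R_0$ consist of midpoints of marked gaps, as many as bring the number of clusters to $k-40$. The count above shows that there are enough gaps. Since $B\le B^*$, by \eqref{eq:cost} each midpoint uses a facility strictly inside its gap. Every cluster accounts for its own facility, except possibly those added by the $\Delta$ earlier tests, which number at most $\Delta$. So Claim~\ref{cl:count} applies. But all $m>q(40+\Delta)$ windows are exposed at their turn, a contradiction.

Hence we can append fewer than $m$ tests, after which $\Omega(\sqrt k)$ unused windows share a current level greater than $B$. The step can then be repeated at that level. There are only $1/\delta+1$ levels, so this is impossible for large $k$.
\end{proof}

\subsection{A Matching Upper Bound}
Take $L=4k$. Facilities will be placed at integers in $[0,4k]$. The $k$ points $2,6,\dots,4k-2$ are \emph{anchors}, and the multiples of $4$ are \emph{midpoints}. Round each report to a nearest point of $Y=\{\frac14,\frac34,\dots,4k-\frac14\}$, and let $S$ be the set of rounded reports. In any nonempty set of integers, a rounded report has a unique nearest point, and that point is also nearest to the original report.

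For an integer $z$ let $C_z=Y\cap(z-\frac12,z+\frac12)$. For an even integer $e$ let $V_e=Y\cap(e-1,e+1)$. We use three quantities, each increasing in $S$:
\begin{itemize}
\item $\nu(S)$ is the largest size of a subset of $S$ with no two consecutive points of $Y$.
\item $\tau(S)$ is the least number of sets $V_e$ ($e$ even) and $C_o$ ($o$ odd) that cover $S$.
\item $K(S)$ is the smallest set of even integers that contains $e$ whenever $C_e$ meets $S$, and contains $e\pm2$ whenever $e\in K(S)$ and $e\pm\frac54\in S$, with matching signs.
\end{itemize}
A greedy scan covers $S$ by $\nu(S)$ pairs of consecutive points of $Y$. Each such pair lies in some $V_e$ or $C_o$, so $\tau(S)\le\nu(S)$.

\begin{definition}[Shrinking Menu mechanism]
The set $I(S)$ of \emph{offered} points consists of:
\begin{itemize}
\item every anchor;
\item every midpoint $m$ with $\nu(S\setminus V_m)<k$;
\item every midpoint $m$ with $\tau(S\setminus V_m)<k$ and $m-\frac54,m+\frac54\notin S$;
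\item every odd $o$ with $\nu(S\cup C_o)<k$ and $o-1,o+1\notin K(S)$.
\end{itemize}
For each point of $S$, the mechanism opens the nearest offered point. Unused facilities are put at an opened point.
\end{definition}

\begin{theorem}\label{thm:up}
For every $k$, Shrinking Menu opens at most $k$ points, is truthful, and has error at most $\frac7{16k}$.
\end{theorem}
\begin{proof}
\emph{Feasibility when $\nu(S)<k$.} All even integers are offered. Suppose $o$ is odd and $C_o$ meets $S$. If neither neighbor of $o$ is in $K(S)$, then $S$ misses $C_{o-1}$ and $C_{o+1}$. So $\nu(S\cup C_o)=\nu(S)$, and $o$ is offered. Otherwise the closure rule shows that each point of $S\cap C_o$ opens a point of $K(S)$. Thus every opened even point lies in $K(S)$.

Generate $K(S)$ one element at a time, and give each $e\in K(S)$ as a witness the point of $S\cap V_e$ that caused its insertion. Give each opened odd $o$ a witness in $S\cap C_o$. No other witness lies in $V_{o-1}\cup V_{o+1}$ within distance $\frac12$ of it. Two witnesses of even points can be consecutive in $Y$ only if they form some $C_o$. But then each of $o-1$ and $o+1$ was inserted after the other. So the witnesses are distinct and nonconsecutive, and at most $\nu(S)$ points are opened.

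\emph{Feasibility when $\nu(S)\ge k$.} No odd point is offered. If no midpoint is offered, only anchors are opened. Otherwise $\tau(S)\le k$. Among the covers with at most $k$ sets, choose a cover $\mathcal C$ with the fewest sets $C_o$. If $C_o\in\mathcal C$, then $C_o\subseteq S$ and $V_{o-1},V_{o+1}\notin\mathcal C$, since otherwise $C_o$ could be replaced by one of these two sets. We charge at most one opened point to each set of $\mathcal C$.
\begin{itemize}
\item If $V_e\in\mathcal C$ and $e$ is offered, its points open only $e$.
\item Suppose $V_m\in\mathcal C$ and the midpoint $m$ is not offered. Since $\tau(S\setminus V_m)<k$, one of $m\pm\frac54$ is in $S$, say $m-\frac54$. As $C_{m-1}\notin\mathcal C$, we have $V_{m-2}\in\mathcal C$. The points of $V_m$ open only $m\pm2$, and $m-2$ is charged to $V_{m-2}$.
\item Suppose $C_o\in\mathcal C$, and let $m$ be the midpoint next to $o$. Since $V_m\notin\mathcal C$, any point of $S\cap V_m$ is some $m\pm\frac34$ with $C_{m\pm1}\in\mathcal C$. For that sign, $m\pm\frac54\in S$ and $m\pm\frac74\notin S$. So a set attaining $\nu(S)$ can use $m\pm\frac54$ in place of $m\pm\frac34$, which gives $\nu(S\setminus V_m)\ge k$. Also, $C_o\subseteq S$ contains one of $m\pm\frac54$. Hence $m$ is not offered, and both points of $C_o$ open the anchor next to $o$.
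\end{itemize}

\emph{Truthfulness.} Let $S$ be the set of rounded reports of the other agents. Since $I$ is decreasing, every report leads to facilities in $I(S)$. Let $y$ be the agent's rounded location, and let $z$ be its nearest point in $I(S)$. It suffices to show that $z\in I(S\cup\{y\})$. This is clear for an anchor. If $z$ is a midpoint, then $y\in V_z$, and the conditions for $z$ depend only on $S\setminus V_z$. If $z$ is odd, then $\nu(S)<k$, so all even points are offered and $y\in C_z$. Adding $y$ changes neither $S\cup C_z$ nor $K(S)$, because $z\pm1\notin K(S)$.

\emph{Error.} The anchors keep every cost at most $2$, so the error is at most $\frac74$ when $\OPT\ge\frac14$. If $\OPT<\frac14$, then $\nu(S)\le k$. An agent farther than $\frac32$ from every anchor is rounded into $C_m$ for some midpoint $m$. Then $\nu(S\setminus V_m)\le\nu(S)-1<k$, so $m$ is offered. Thus all costs are at most $\frac32$. Dividing by $4k$ completes the proof.
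\end{proof}

\section{Extension to Randomized Mechanisms}
\begin{theorem}\label{thm:rlow}
For every $k$, every randomized truthful mechanism has error at least $\frac1{16k}$.
\end{theorem}
\begin{proof}
Take $L=2k$. Put $k+1$ agents at each of $2j+\frac12$ and $2j+1$, for $0\le j<k$. A facility serving $s$ of these $2k$ points has total distance at least $(s-1)/2$ to them. So the distances always sum to at least $k/2$, and some point $x$ has expected cost at least $\frac14$.

Move $k$ of the agents at $x$ so that the occupied points become $k$ triples $\{m_j-\frac12,m_j,m_j+\frac12\}$, with centers $2$ apart and $x=m_i$ for some $i$. Now $\OPT\le\frac12$. By Observation~\ref{obs:group}, the cost $D$ of the agent remaining at $x$ has $\mathbb ED\ge\frac14$.

We claim that the maximum cost $M$ is always at least $\frac12+\frac D2$. If $M\ge1$, this follows from $M\ge D$. If $M<1$, the left ends of the triples use distinct facilities, in order, and so do the right ends. The $i$th facility then serves both $x-\frac12$ and $x+\frac12$, so $M\ge\frac12+D$. Hence the error is at least $\frac18$ before rescaling.
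\end{proof}

\begin{theorem}\label{thm:rup}
For every $k$, some randomized truthful mechanism has error at most $\frac1{4k}$.
\end{theorem}
\begin{proof}
The Equal Cost mechanism is truthful on a bounded interval and has expected maximum cost at most $2\,\OPT$ \cite[Theorem 3.1 and Section 5]{FT13}. Run it with probability $\frac12$, and otherwise open the points $\frac{2j-1}{2k}$ for $1\le j\le k$. This mixture is truthful, and its expected maximum cost is at most $\OPT+\frac1{4k}$.
\end{proof}

\section{Discussion and Open Problems}
Theorems~\ref{thm:main} and~\ref{thm:up} show that $k$ times the best deterministic error tends to $7/16$. The lower bound uses Ramsey theory and compactness, and it gives no useful bound on the rate of convergence or on the number of agents. The exact error for each fixed $k\ge2$ remains open. So does the asymptotic constant for randomized mechanisms, where our bounds differ by a factor of four. It would also be interesting to obtain tight bounds for the average cost.

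\end{document}
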